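# Relay Selection by Stable Matching: A Short Proof of the DSMU-MAB Regret Bound for Positive Gaps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The DSMU-MAB algorithm of Li *et al.* assigns $M$ users to $K$ relays by a greedy stable matching of upper confidence bound (UCB) indices. Its main guarantee, for i.i.d. rewards in $[0,1]$, is the regret bound $[8MK\ln n/\Delta_{\min}^2+M^2K(1+\pi^2/3)]\Delta_{\max}$. In this paper, we prove this bound, with smaller constants, in three short steps that rely only on Hoeffding's inequality. We adopt the two conventions that the original derivation needs: the per-user gaps are positive, and $\Delta_{\max}$ is the largest loss of a whole matching. Counterexamples show that the bound fails if either convention is dropped, so it is not true unconditionally. The same three steps also settle every instance with distinct means. If the stable matching is optimal, the bound holds with a gap that compares pairs sharing a user or a relay. Otherwise, the regret is linear.

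**INDEX TERMS** Multi-user multi-armed bandit, stable matching, greedy algorithm, relay selection, regret analysis.

## I. INTRODUCTION

Sources in an underwater acoustic sensor network often have to share relays whose quality they can learn only by transmitting. Li *et al.* [1] proposed DSMU-MAB for this task. Every user-relay pair keeps a UCB index, and back-off timers admit non-conflicting pairs in decreasing order of index. The main theorem [1, Theorem 1] states that the regret of this scheme is logarithmic in a stationary environment.

There are three reasons to revisit its proof.

1) It is longer than necessary. It passes through auxiliary counters, a union bound over users, a double sum over sample sizes and a split into three events.
2) It treats the selected matching as a maximizer of the sum of the indices. The greedy subroutine does not have this property.
3) It treats the per-user gaps as positive, although the theorem does not say so. Without some such assumption, the theorem is false.

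We observe that only one pair per slot has to be examined, namely the first wrong pair that the subroutine picks. A better pair is still available at that moment, so a single comparison of two indices accounts for the whole slot. Our contributions are as follows.

- We give a short, self-contained proof of the bound of [1] for positive per-user gaps, with $\Delta_{\max}$ measured over whole matchings as in [1, Eq. (21)]. The additive term drops from $M^2K(1+\pi^2/3)$ to $2MK$.
- For distinct means, we show that the regret is $O(\ln n)$ if and only if the stable matching is optimal.
- We show by counterexamples that neither convention can simply be removed. These examples are not used in the proof.

Section II reviews earlier analyses, and Section III fixes the model. Section IV contains the complete proof. Section V gives the counterexamples, and Section VI concludes. The discounted variant in [1, Section V] is not treated here.

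## II. RELATED WORK

The index is the UCB1 index of Auer *et al.* [2]. Gai *et al.* [3] applied UCB indices to matchings, and the proof in [1] follows the pattern of these two papers. Chen *et al.* [4] and Kveton *et al.* [5] analyzed general combinatorial bandits using one confidence event per slot, a device that we borrow. Their bounds assume an exact maximizer or compare with a fraction of the optimum, so they do not give the bound of [1] for DSMU-MAB.

Leshem *et al.* [6] realized stable matching by carrier sensing, and Huang *et al.* [7] combined stable matching with online learning. Gafni and Cohen [8] obtained logarithmic regret relative to the stable matching with separate exploration and exploitation phases. The closest analyses of stable matching on UCB indices are those of Liu *et al.* [9] and Cen and Shah [10]. Liu *et al.* cover the unstable matchings by blocking triplets and invoke the single-player UCB analysis for each triplet. The number of triplets is cubic in the size of the market, as is the coefficient in [10, Proposition 1]. The coefficient required here is $8MK$.

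The idea of comparing a greedy pick with a better item that is still available appears in the matroid bandits of Kveton *et al.* [11]. It rests there on an exchange bijection between bases, which matchings do not admit in general. Lin *et al.* [12] introduced regret relative to the offline greedy solution. They and Kong *et al.* [13] analyze other learning algorithms through the step at which the greedy sequence goes wrong. Our example in Section V-B is similar in spirit to the lower-bound instance of [13].

The ingredients of our proof are therefore known. The simplification is that stability gives each wrong pair one fixed competitor, and this competitor is available whenever that pair is the first wrong pick. No cover, exchange bijection or single-player regret theorem is then needed.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

There are $M$ users and $K\ge\max\{M,2\}$ relays. Two different user-relay pairs *conflict* if they share a user or a relay. A *matching* is a set of $M$ pairs, no two of which conflict. In slot $t$, a matching $kk(t)$ is played, and each pair $e\in kk(t)$ yields an observed reward $X_e(t)\in[0,1]$ with mean $\theta_e$. The reward matrices are i.i.d. over time, while rewards within a slot may be dependent. Since $kk(t)$ is chosen before the rewards of slot $t$ are seen, the successive observations of a pair can be regarded as an initial segment of an i.i.d. sequence.

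Write $\Theta=(\theta_{m,k})$ and $\theta(A)=\sum_{e\in A}\theta_e$, and let $kk^*$ be a matching that maximizes $\theta(A)$. The regret after $n\ge1$ slots is

$$\mathfrak R(n)=\sum_{t=1}^n\mathbb E\big[\theta(kk^*)-\theta(kk(t))\big].\tag{1}$$

For $e=(m,k)\notin kk^*$, the *per-user gap* is $g_e=\theta_{m,kk^*(m)}-\theta_{m,k}$, where $kk^*(m)$ is the relay of user $m$ in $kk^*$. Put

$$\Delta_{\min}=\min_{e\notin kk^*}g_e,\qquad \Delta_{\max}=\max_{\text{matchings }A}\big[\theta(kk^*)-\theta(A)\big].$$

The bound stated in [1, Theorem 1] is

$$\mathfrak R(n)\le\Big[\frac{8MK\ln n}{\Delta_{\min}^2}+M^2K\Big(1+\frac{\pi^2}{3}\Big)\Big]\Delta_{\max}.\tag{2}$$

The derivation in [1] needs $g_e>0$ in its Eq. (19). Its Eq. (21) uses $\Delta_{\max}$ as defined above, although its notation table writes $\Delta_{\max}$ as the largest per-user gap. Section V-C shows that (2) is false with the latter meaning.

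## IV. REGRET ANALYSIS OF DSMU-MAB

### A. THE ALGORITHM AND ITS STABLE MATCHING

In slot $t\le K$, user $m$ takes relay $((m+t)\bmod K)+1$, so that every pair is played once. For $t>K$, let $n_e(t)\ge1$ be the number of plays of $e$ before slot $t$, and let $\hat\theta_e(t)$ be their average reward. The index of $e$ is

$$b_e(t)=\hat\theta_e(t)+c_e(t),\qquad c_e(t)=\sqrt{2\ln t/n_e(t)}.$$

The subroutine [1, Algorithm 2] builds $kk(t)$ in $M$ picks. Each time, it picks a remaining pair of largest index, with ties broken arbitrarily, and *deletes* all remaining pairs that conflict with it. Every pair that is not picked is thus deleted by a conflicting pair whose index is at least as large.

*Definition 1:* A matching $S$ is *strictly stable* if every pair $e\notin S$ conflicts with a pair of $S$ that has a larger mean. In that case, let $e^*$ be a pair of largest mean among the pairs of $S$ that conflict with $e$, and put

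$$\Delta_e=\theta_{e^*}-\theta_e>0,\qquad \Delta=\min_{e\notin S}\Delta_e.$$

Such a matching exists in both cases of interest.

- If $\Delta_{\min}>0$, then $S=kk^*$ is strictly stable and $\Delta\ge\Delta_{\min}$, because $(m,k)\notin kk^*$ conflicts with $(m,kk^*(m))$.
- If the means are distinct, the subroutine run on $\Theta$ returns a strictly stable matching, because every other pair is deleted by a pair of larger mean. We call it *the stable matching*.

### B. THE REGRET BOUND

We use one outside result, Hoeffding's inequality [14]: the average of $s$ i.i.d. variables in $[0,1]$ differs from their mean by more than $x>0$ with probability at most $2\exp(-2sx^2)$.

*Theorem 1:* If $S$ is strictly stable, the expected number of slots $t\le n$ with $kk(t)\ne S$ is at most

$$\sum_{e\notin S}\frac{8\ln n}{\Delta_e^2}+2MK.\tag{3}$$

*Proof:* *Step 1 (the first wrong pick).* Suppose that $t>K$ and $kk(t)\neq S$, and let $e$ be the first pair picked outside $S$. The earlier picks lie in $S$, so none of them conflicts with $e^*$. None of them equals $e^*$, since picking $e^*$ would have deleted $e$. Hence $e^*$ is still available when $e$ is picked, and

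$$b_{e^*}(t)\le b_e(t).\tag{4}$$

*Step 2 (few slots are inaccurate).* Call a slot $t>K$ *accurate* if $|\hat\theta_f(t)-\theta_f|\le c_f(t)$ for every pair $f$. Apply Hoeffding's inequality to each of the $MK$ pairs and each sample size $s<t$. This shows that slot $t$ is inaccurate with probability at most $MK\cdot t\cdot2t^{-4}$. Since $\sum_{t\ge2}2t^{-3}\le\int_1^\infty 2x^{-3}dx=1$, the expected number of inaccurate slots is at most $MK$.

*Step 3 (counting).* Charge each accurate slot $t\le n$ with $kk(t)\ne S$ to its first wrong pick $e$. Accuracy and (4) give

$$\theta_e+\Delta_e=\theta_{e^*}\le b_{e^*}(t)\le b_e(t)\le\theta_e+2c_e(t),$$

so $1\le n_e(t)\le8\ln n/\Delta_e^2$. The count $n_e$ increases after every slot charged to $e$, so at most $8\ln n/\Delta_e^2$ slots are charged to $e$. The initial slots and the inaccurate slots add at most $K+MK\le2MK$ in expectation. ■

*Theorem 2:* (a) If $\Delta_{\min}>0$, then

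$$\mathfrak R(n)\le\Big[\frac{8M(K-1)\ln n}{\Delta_{\min}^2}+2MK\Big]\Delta_{\max}.\tag{5}$$

In particular, (2) holds for all $n\ge 1$.

(b) If the means are distinct and $S$ is the stable matching, then

$$\Big|\mathfrak R(n)-n\big[\theta(kk^*)-\theta(S)\big]\Big|\le\Big[\frac{8M(K-1)\ln n}{\Delta^2}+2MK\Big]\Delta_{\max}.\tag{6}$$

Hence (2) holds with $\Delta$ in place of $\Delta_{\min}$ if $S$ is optimal, and the regret is linear in $n$ otherwise.

*Proof:* Let $S$ be any strictly stable matching. The expression inside the absolute value in (6) equals $\sum_{t\le n}\mathbb E[\theta(S)-\theta(kk(t))]$. Each difference is zero if $kk(t)=S$, and is at most $\Delta_{\max}$ in absolute value otherwise. There are $M(K-1)$ pairs outside $S$, so Theorem 1 gives (6). Taking $S=kk^*$ and using $\Delta\ge\Delta_{\min}$ gives (5). ■

*Remark 1 (exact maximization):* Part (a) also holds if $kk(t)$ maximizes the sum of the indices, as the derivation in [1] supposes. Indeed, if $kk(t)\neq kk^*$, compare the two sums user by user. Some played pair $e=(m,k)\notin kk^*$ must have an index at least that of $(m,kk^*(m))$. Steps 2 and 3 apply with this pair in place of $e^*$ and with $g_e$ in place of $\Delta_e$.

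*Remark 2 (symmetric users):* The simulations in [1] include the case $\theta_{m,k}=\theta_k$, which has ties. Suppose that the $\theta_k$ are not all equal, and let $\delta$ be their smallest positive difference. If $t>K$ and $kk(t)$ is not optimal, some played pair $e=(m,k)$ has $\theta_{k'}\ge\theta_k+\delta$ for an unused relay $k'$. Only $e$ can have deleted $(m,k')$, so $b_{m,k'}(t)\le b_e(t)$. Steps 2 and 3, with the charges spread over all $MK$ pairs, give (2) with $\delta$ in place of $\Delta_{\min}$.

## V. EVALUATION OF THE ASSUMPTIONS

### A. THE BOUND IS NOT UNCONDITIONAL

Let

$$\Theta=\begin{bmatrix}0.9&0.8\\0.7&0.1\end{bmatrix}.$$

The stable matching is the diagonal, with value $1.0$, while the antidiagonal has value $1.5$. The gaps $\Delta_e$ are $0.1$ and $0.2$. For any reward distributions on $[0,1]$ with these means, Theorem 1 gives

$$\mathfrak R(n)\ge0.5\,(n-1000\ln n-8).$$

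Here $\Delta_{\min}=-0.1$, so the right side of (2) is $O(\ln n)$, and (2) fails for large $n$.

### B. OPTIMALITY OF THE STABLE MATCHING IS NOT ENOUGH

We next show that the gap $\Delta$ in Theorem 2(b) cannot be replaced by $\Delta_{\min}$. Let the rewards be constant and equal to

$$\Theta=\begin{bmatrix}0.9&0.1\\0.89&0.5\end{bmatrix}.$$

The diagonal $D$ is stable and optimal, and the antidiagonal $A$ loses $0.41$ per slot. The two pairs of a matching always have the same bonus, which we write as $c_D(t)$ or $c_A(t)$. After initialization, $D$ is played only if $c_A(t)\le c_D(t)+0.01$.

Suppose that $A$ is played $N$ times in the first $n$ slots, with $n$ large. If $N\le n/4$, then $D$ is played in some slot $t>n/2$ after at least $n/4-1$ earlier plays. In that slot,

$$\sqrt{2\ln(n/2)/N}\le c_A(t)\le0.01+o(1).$$

Whether or not $N\le n/4$, it follows that $N\ge(20000-o(1))\ln n$, and so $\mathfrak R(n)\ge(8200-o(1))\ln n$.

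On the other hand, $\Delta_{\min}=-0.39$ and $\Delta_{\max}\le1$, so the right side of (2) is at most $211\ln n+O(1)$. This remains so if $\Delta_{\min}$ is read as the smallest positive per-user gap, $0.8$, or as the gap between the two matchings, $0.41$.

Positivity is also needed in Remark 1. Change the entry $0.1$ to $0.49$. An exact maximizer then plays $D$ only if $c_A(t)\le c_D(t)+0.01$, and each play of $A$ loses $0.02$. Its regret is at least $(400-o(1))\ln n$, while $\Delta_{\min}$ is still $-0.39$.

### C. THE LOSS MUST BE MEASURED OVER A WHOLE MATCHING

Finally, we show that $\Delta_{\max}$ in (2) cannot be replaced by $\max_e g_e$, even when $\Delta_{\min}>0$. The reason is that one exploratory pick can displace a long chain of users.

**1) The instance.** Let $q=15000$, $M=K=3q$ and $d=1/(50q)$. Use constant rewards and a fixed tie-breaking rule. Take $\theta_{i,i}\in[1-d,1]$ for $i\le q$, and $\theta_{j,j}=1-4(j-q)d$ for $j>q$. An off-diagonal pair $e=(i,k)$ has mean $\theta_{i,i}-g_e$, where the gaps are of three kinds.

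- For $e\in F=\{(i,k):i\le q<k\le2q\}$, let $g_e=d\sqrt{p_e/P}$. The $p_e$ are distinct primes in $[P,4P]$, and $P\ge2q^2$ is large enough for them to exist.
- For $e=(j,j+1)$ with $q<j<3q$, let $g_e\in[d,2d]$.
- All other off-diagonal pairs are called *far* and have $g_e\in[40d,41d]$.

All means lie in $[0,1]$, and generic choices make them distinct. The diagonal is optimal, $\Delta_{\min}\ge d$ and $\max_eg_e\le41d$. The modified bound would therefore give

$$\mathfrak R(n)\le2952\,q^2\ln n/d+O(1).\tag{7}$$

By Theorem 1, only $O(\ln t)$ of the first $t$ slots depart from the diagonal. Thus the off-diagonal counts are $O(\ln t)$, and the diagonal bonuses are $O(\sqrt{\ln t/t})$. Implied constants may depend on the instance, and we ignore a bounded number of early slots.

Call a play of a far pair *wild* if its bonus is at least $30d$. Its count is then at most $2\ln n/(30d)^2$. There are fewer than $9q^2$ far pairs, so the first $n$ slots contain at most $W=q^2\ln n/(50d^2)$ wild plays.

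**2) The cost of a slot.** Consider a slot that contains a pair of $F$ and no wild play. Some user $j$ with $q<j\le2q$ then misses relay $j$.

Suppose that a user $j$ with $q<j<3q$ misses relay $j$ while user $j+1$ gets relay $j+1$. Then user $j$ plays a far pair. The pair $(j,j+1)$ has index at least $\theta_{j,j}-2d$, and it was deleted either by that far pair or by $(j+1,j+1)$. The first case gives a wild play. The second requires a diagonal bonus of at least $2d$, which is impossible in a late slot.

By induction, the users $2q,\dots,3q$ all miss their own relays. Since all gaps are at least $d$, the slot loses at least $qd$.

**3) The number of such slots.** Fix $e=(i,k)\in F$. For every large $t$, the diagonal is played in some slot $s<t$ with $t-s=O(\ln t)$. In slot $s$, the pair $e$ is deleted by a diagonal pair of mean at most $\theta_{i,i}$, so $c_e(s)\le g_e+O(\sqrt{\ln t/t})$. Squaring and using $n_e(s)\le n_e(t)=O(\ln t)$, we obtain

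$$n_e(t)\,g_e^2\ge2\ln t-o(1).\tag{8}$$

Since $g_e\le2d$, each pair of $F$ is played at least $(1/2-o(1))\ln n/d^2$ times in the first $n$ slots.

When $e$ is played in slot $t$, the pair $(i,i)$ is deleted either by a pair that uses relay $i$ or by $e$. In the first case, the deleting pair is far, has mean at most $1-40d$ and has index at least $1-d$, so its play is wild. Each wild play accounts in this way for at most one play of $F$. In the second case, $c_e(t)\ge g_e$, and we call the play of $e$ *punctual*. Together with (8), this inequality gives

$$n_e(t)\,p_e=(2P/d^2)\ln t-o(1).$$

If two different pairs $e,f\in F$ are played punctually in the same late slot, the integers $n_e(t)p_e$ and $n_f(t)p_f$ must therefore be equal. Hence $p_f$ divides $n_e(t)$.

Now discard every play of $F$ whose count is divisible by one of the $q^2$ chosen primes. Among the counts $1,\dots,N$ of any pair, this removes at most $q^2N/P\le N/2$. Discard also the at most $W$ plays that are not punctual. The remaining plays lie in different slots, and at most $W$ of these slots contain a wild play. Consequently,

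$$\mathfrak R(n)\ge qd\Big[\Big(\frac14-o(1)\Big)\frac{q^2\ln n}{d^2}-2W\Big]=(3150-o(1))\frac{q^2\ln n}{d},$$

which contradicts (7).

## VI. CONCLUSIONS

We proved the DSMU-MAB regret bound from one index comparison, one union bound and one count. The bound holds when the per-user gaps are positive and $\Delta_{\max}$ is the largest loss of a matching, and it can fail when either convention is dropped. For distinct means, the same argument shows that DSMU-MAB plays the stable matching in all but logarithmically many slots in expectation. Its regret is then logarithmic exactly when that matching is optimal.
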